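\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\L{\mathcal{L}}
\newcommand{\tOPT}{\mathrm{OPT}}
\newcommand{\tmin}{\tau_{\min}}
\newcommand{\tmax}{\tau_{\max}}

\title{Online Distributed Data Selection: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who thin out separate data streams, each keeping the points whose marginal value exceeds a threshold of its own choosing, can collect a valuable set without coordinating. Werner, Angelopoulos, Bates and Jordan proved this for monotone submodular value functions and arbitrary threshold schedules. We give a proof of their theorem in a few lines, by applying the two standard estimates for threshold algorithms directly to the pooled selection. For $M$ agents with thresholds between $\tmin$ and $\tmax$, the proof also improves their approximation factor from $\tmin/(M(\tmin+\tmax))$ to $\tmin/(\tmin+M\tmax)$, which is best possible for this algorithm. The same two estimates give their second theorem, on filtering by a central agent.
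\end{abstract}

\section{Introduction}\label{sec:intro}
When data arrive faster than they can be stored or labeled, most points must be discarded on arrival. A natural policy is to keep a point only when it adds enough to what has been kept already. Werner, Angelopoulos, Bates and Jordan \cite{werner} showed that this policy has a guarantee even if the meaning of ``enough'' changes from point to point, and even if several agents apply it to separate streams. The purpose of this paper is to prove their guarantee more simply.

We first describe the argument for one stream. Let $\D$ be a finite stream, let $f$ be a nonnegative, monotone, submodular function on its subsets, and let $\tOPT(f,\D,k)$ be any $k$-element subset of largest value. The routine of \cite{werner}, \emph{dynamic marginal gain thresholding} (\texttt{DMGT}), keeps the $t$-th point if it raises the value of the current selection by more than a threshold $\tau_t$. Suppose that the thresholds lie in $[\tmin,\tmax]\subset(0,\infty)$, and let $\L$ be the output. Every selected point contributed at least $\tmin$, and no rejected point could contribute more than $\tmax$. With $O=\tOPT(f,\D,|\L|)$, this says that
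\begin{equation}\label{eq:preview}
    \tmin|\L|\le f(\L)
    \qquad\text{and}\qquad
    f(O)\le f(\L)+\tmax|O\setminus\L|.
\end{equation}
Since $|O\setminus \L|\le|\L|$, it follows that $f(O)\le(1+\tmax/\tmin)f(\L)$.

\paragraph{Distributed Setting.}
Now let $\D$ be the union of $M$ streams, each processed by its own agent, and let $\L$ be the union of the agents' selections. The main theorem of \cite{werner}, their Theorem 1, is the bound
\begin{equation}\label{eq:original}
    f(\L)\ \ge\ \frac{\tmin}{M(\tmin+\tmax)}\,f(O)+\frac{\tmin\tmax}{M(\tmin+\tmax)}\,|O\cap\L|.
\end{equation}
To prove it, observe that a rejected point was tested against a subset of $\L$, whichever agent rejected it. The second inequality in \eqref{eq:preview} therefore holds unchanged for any number of agents. The first becomes $\tmin|\L|\le Mf(\L)$, because no agent can select more than $f(\L)/\tmin$ points. Substituting one into the other gives \eqref{eq:original}, with the denominator reduced to $\tmin+M\tmax$.

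\subsection{Related work}\label{sec:related}
Bounding an optimum by the current value plus a sum of marginal gains goes back to Nemhauser, Wolsey and Fisher \cite{nemhauser}. The two estimates in \eqref{eq:preview} are the usual tools for analyzing threshold algorithms \cite{badanidiyuru,kumar}, and we claim no novelty for them. Both appear, for a fixed threshold, in the proof of \cite[Theorem 1]{kazemi}, where the first also serves to bound memory.

The only earlier proof of \eqref{eq:original} that we know is the one in \cite{werner}, which builds on \cite[Theorem 5.1]{nikolakaki}. It divides the optimum among the streams and compares each part with the local selection. It then reassembles the parts by subadditivity, solves for the sum of the agents' values, and passes to the best agent. For $M=1$ that argument has the same content as ours. The simplification lies in the passage to many agents.

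The closest precedent for this passage is the work of Grimsman, Ali, Hespanha and Marden \cite{grimsman}, in a model of Gharesifard and Smith \cite{gharesifard}. There each agent greedily picks one action after seeing some of the earlier picks. For $M$ groups that share information only internally, \cite[Theorem 1]{grimsman} gives the factor $1/(M+1)$. Its proof compares the optimum with the joint solution and bounds each group's total gain by the joint value. We use the same accounting for threshold rules. For two-stage offline selection, Mirzasoleiman, Karbasi, Sarkar and Krause \cite{mirzasoleiman} obtained factors of order $1/\min(M,k)$. Our proof of the filtering theorem, like that in \cite{werner}, uses their idea of splitting the optimum among the machines.

\subsection{Our contribution}\label{sec:contribution}
\begin{enumerate}
    \item We prove the main theorem of \cite{werner}, including its overlap term, directly from the definitions. The proof needs no division of the optimum, no subadditivity and no best agent. It gives a better constant for every $M\ge2$, and an example shows that this constant is sharp.
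    \item We prove the filtering theorem \cite[Theorem 2]{werner} by applying one inequality twice. The original proof treats the factors $1/M$ and $1/k$ in separate chains of nine and eight inequalities, and assumes for convenience that the set sizes divide one another. We treat both factors at once and do not need that assumption.
\end{enumerate}

\section{Theory and Methods}\label{sec:methods}
\subsection{Submodularity}\label{sec:submod}
Let $\D^1,\dots,\D^M$ be finite nonempty streams. Different arrivals count as different points, so we regard the streams as disjoint ordered sets with union $\D$. We write $[M]=\{1,\dots,M\}$. A value function is a map $f:2^{\D}\to[0,\infty)$; we do not require $f(\emptyset)=0$.

\begin{definition}[Marginal gain]
For $x\in\D$ and $S\subseteq\D$, the \emph{gain} of $x$ over $S$ is $f(x\mid S)=f(S\cup\{x\})-f(S)$.
\end{definition}

\begin{definition}[Monotonicity and submodularity]
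We call $f$ \emph{monotone} if $f(S)\le f(T)$ whenever $S\subseteq T$, and \emph{submodular} if $f(x\mid T)\le f(x\mid S)$ whenever $S\subseteq T$ and $x\notin T$.
\end{definition}

For the filtering theorem we also need that a nonnegative submodular function is \emph{subadditive}. Indeed, if $S$ and $T$ are disjoint, adding the points of $T$ one at a time both to $S$ and to $\emptyset$ shows that $f(S\cup T)-f(S)\le f(T)-f(\emptyset)\le f(T)$.

\subsection{Distributed Dynamic Marginal Gain Thresholding}\label{sec:dist}
Algorithm \ref{alg:dmgt} recalls the selection routine of \cite{werner}. In \texttt{Distributed DMGT}, agent $j$ runs it on $\D^j$ and obtains $\L^j$, and the output is $\L=\bigcup_{j\in[M]}\L^j$. Our arguments concern a completed run, so the thresholds may be chosen by any rule, adaptive or not. We take them to be positive; Appendix \ref{apx:signs} deals with other signs.

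\begin{algorithm}[ht]
\caption{\texttt{DMGT} \cite{werner}}\label{alg:dmgt}
\textbf{Input} Stream $x_1,\dots,x_n$; value function $f$
\begin{algorithmic}[1]
\State $A\leftarrow\emptyset$
\For{$t=1,\dots,n$}
    \State Observe $x_t$ and choose a threshold $\tau_t$.
    \If{$f(x_t\mid A)>\tau_t$}
        \State $A\leftarrow A\cup\{x_t\}$
    \EndIf
\EndFor
\State \Return $A$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sharp guarantee for \texttt{Distributed DMGT}]\label{thm:dist}
Let $f$ be nonnegative, monotone and submodular. Let $\L$ be the output of \texttt{Distributed DMGT} on $M$ streams, let $\tmin$ and $\tmax$ be the smallest and largest thresholds used by any agent, and let $O=\tOPT(f,\D,|\L|)$. Then
\begin{equation}\label{eq:main}
    f(\L)\ \ge\ \frac{\tmin}{\tmin+M\tmax}\Big(f(O)+\tmax|O\cap\L|\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{proof:dist}.
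\end{proof}

Since $\tmin+M\tmax\le M(\tmin+\tmax)$, the bound \eqref{eq:main} implies \eqref{eq:original}.

\subsection{Distributed DMGT with Filtering}\label{sec:filt}
In \texttt{Distributed DMGT w/ Filtering}, a central agent runs \texttt{DMGT} on the points of $\L$ and returns a set $\C\subseteq\L$. We allow these points to reach it in any order. This covers both the sequential and the fully online versions in \cite{werner}.

For the output $A$ of a single run of \texttt{DMGT}, put
\begin{equation}\label{eq:lambda}
    \lambda(A)=\frac{\tmin(A)}{\tmin(A)+\tmax(A)},
\end{equation}
where $\tmin(A)$ and $\tmax(A)$ are the smallest and largest thresholds used in that run.

\begin{theorem}[Guarantee for \texttt{Distributed DMGT w/ Filtering}]\label{thm:filt}
Let $f$ be nonnegative, monotone and submodular, and suppose that the central agent returns a set $\C$ of size $k\ge1$. Then
\begin{equation}\label{eq:filt}
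    f(\C)\ \ge\
    \min\bigg(1,\frac{k}{\max_{j}|\L^j|}\bigg)
    \min\bigg(1,\frac{\min_{j}|\L^j|}{k}\bigg)
    \frac{\lambda(\C)\min_{j}\lambda(\L^j)}{\min(M,k)}\,
    f(\tOPT(f,\D,k)).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{proof:filt}.
\end{proof}

This is Theorem 2 of \cite{werner}. The wording there could also be read as restricting \eqref{eq:lambda} to the thresholds of selected points. However, the proof there applies \eqref{eq:original} to whole runs, and the restricted version is false, as the last example below shows.

\subsection{Examples of Threshold Schedules}\label{sec:examples}
\paragraph{Two-level.}
The following instance, a weighted variant of the covering example in \cite[Corollary 1]{grimsman}, shows that Theorem \ref{thm:dist} is sharp. Fix $0<a\le b$ and $\varepsilon>0$. Stream $j$ consists of a point $p_j$ with threshold $a$, followed by a point $q_j$ with threshold $b$. Put $Q=\{q_1,\dots,q_M\}$ and
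\[
    f(S)=(a+\varepsilon)\min(1,|S|)+b\,|S\cap Q|.
\]
Both summands are nonnegative, monotone and submodular. Agent $j$ selects $p_j$, whose gain is $a+\varepsilon$, and then rejects $q_j$, whose gain is $b$. Thus $|\L|=M$ and $f(\L)=a+\varepsilon$, while $O=Q$ is disjoint from $\L$ and has value $a+\varepsilon+Mb$. As $\varepsilon\to0$, the ratio $f(\L)/f(O)$ tends to $a/(a+Mb)$. So the factor in \eqref{eq:main} cannot be increased for any $M$, $\tmin$ and $\tmax$.

\paragraph{Uniform.}
When all thresholds are equal, the factor is $1/(2M)$ in \eqref{eq:original} and $1/(M+1)$ in \eqref{eq:main}. The case $a=b$ above shows that $1/(M+1)$ is the exact worst-case ratio.

\paragraph{A large threshold at a rejected point.}
In the two-level instance take $M=1$, $a=\varepsilon=1$ and $b=7$, and add a central agent with threshold $1$. Then $\C=\L=\{p_1\}$ has value $2$, and the best singleton has value $9$. If \eqref{eq:lambda} ignored rejected points, both values of $\lambda$ would be $1/2$, and \eqref{eq:filt} would read $2\ge9/4$.

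\begin{thebibliography}{9}
\bibitem{werner}
M.~Werner, A.~Angelopoulos, S.~Bates, and M.~Jordan, ``Optimal data selection: An online distributed view,'' arXiv:2201.10547, 2022.

\bibitem{nemhauser}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher, ``An analysis of approximations for maximizing submodular set functions---I,'' \emph{Mathematical Programming}, vol.~14, pp.~265--294, 1978.

\bibitem{badanidiyuru}
A.~Badanidiyuru, B.~Mirzasoleiman, A.~Karbasi, and A.~Krause, ``Streaming submodular maximization: Massive data summarization on the fly,'' in \emph{Proc.\ KDD}, 2014.

\bibitem{kumar}
R.~Kumar, B.~Moseley, S.~Vassilvitskii, and A.~Vattani, ``Fast greedy algorithms in MapReduce and streaming,'' \emph{ACM Transactions on Parallel Computing}, vol.~2, no.~3, 2015.

\bibitem{kazemi}
E.~Kazemi, M.~Mitrovic, M.~Zadimoghaddam, S.~Lattanzi, and A.~Karbasi, ``Submodular streaming in all its glory: Tight approximation, minimum memory and low adaptive complexity,'' in \emph{Proc.\ ICML}, 2019. arXiv:1905.00948.

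\bibitem{nikolakaki}
S.~M. Nikolakaki, A.~Ene, and E.~Terzi, ``An efficient framework for balancing submodularity and cost,'' in \emph{Proc.\ KDD}, 2021. arXiv:2002.07782.

\bibitem{grimsman}
D.~Grimsman, M.~S. Ali, J.~P. Hespanha, and J.~R. Marden, ``The impact of information in distributed submodular maximization,'' arXiv:1807.10639, 2018.

\bibitem{gharesifard}
B.~Gharesifard and S.~L. Smith, ``Distributed submodular maximization with limited information,'' arXiv:1706.04082, 2017.

\bibitem{mirzasoleiman}
B.~Mirzasoleiman, A.~Karbasi, R.~Sarkar, and A.~Krause, ``Distributed submodular maximization,'' \emph{Journal of Machine Learning Research}, vol.~17, 2016. arXiv:1411.0541.
\end{thebibliography}

\appendix
\section{Proofs}\label{apx:proofs}
\subsection{Proof of Theorem \ref{thm:dist}}\label{proof:dist}
\begin{proof}
Each point selected by agent $j$ raised the value of that agent's set by more than $\tmin$, starting from $f(\emptyset)\ge0$. Hence $\tmin|\L^j|\le f(\L^j)\le f(\L)$, and summing over $j$ gives
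\begin{equation}\label{eq:selected}
    \tmin|\L|\le Mf(\L).
\end{equation}
Each point outside $\L$ had gain at most $\tmax$ over some subset of $\L$. By submodularity, it has gain at most $\tmax$ over every superset of $\L$. For any $S\subseteq\D$, adding the points of $S\setminus\L$ to $\L$ one at a time therefore gives
\begin{equation}\label{eq:rejected}
    f(S)\le f(\L\cup S)\le f(\L)+\tmax|S\setminus\L|.
\end{equation}
Taking $S=O$,
\begin{align*}
    f(O)+\tmax|O\cap\L|
    &\le f(\L)+\tmax|\L|
    &&\text{by \eqref{eq:rejected} and $|O|=|\L|$}\\
    &\le \Big(1+\frac{M\tmax}{\tmin}\Big)f(\L)
    &&\text{by \eqref{eq:selected},}
\end{align*}
which is \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:filt}}\label{proof:filt}
\begin{proof}
We may assume that every $\L^j$ is nonempty, since otherwise the right side of \eqref{eq:filt} is zero. Consider a single run of \texttt{DMGT} with nonempty output $A$, and a set $S$ of at most $s$ points of its input. By \eqref{eq:rejected} and \eqref{eq:selected} with $M=1$,
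\begin{equation}\label{eq:one-run}
    f(S)\le\bigg(1+\frac{\tmax(A)}{\tmin(A)}\cdot\frac{s}{|A|}\bigg)f(A)
    \le\max\bigg(1,\frac{s}{|A|}\bigg)\frac{f(A)}{\lambda(A)}.
\end{equation}
The streams cut $\tOPT(f,\D,k)$ into at most $\min(M,k)$ nonempty pieces. By subadditivity, some piece $P\subseteq\D^i$ has $f(P)\ge f(\tOPT(f,\D,k))/\min(M,k)$. Now $\L^i$ is part of the central agent's input, and $P$ is part of agent $i$'s input, so
\begin{align*}
    f(\C)
    &\ge\min\bigg(1,\frac{k}{|\L^i|}\bigg)\lambda(\C)\,f(\L^i)
    &&\text{by \eqref{eq:one-run} with $A=\C$, $s=|\L^i|$}\\
    &\ge\min\bigg(1,\frac{k}{|\L^i|}\bigg)\min\bigg(1,\frac{|\L^i|}{k}\bigg)\lambda(\C)\lambda(\L^i)\,f(P)
    &&\text{by \eqref{eq:one-run} with $A=\L^i$, $s=k$.}
\end{align*}
Inserting the bound on $f(P)$, and replacing each factor that depends on $i$ by its minimum over the agents, gives \eqref{eq:filt}.
\end{proof}

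\section{Zero and Negative Thresholds}\label{apx:signs}
No sign condition on the thresholds is stated in \cite{werner}. For completeness, we check what happens to \eqref{eq:original} when $\tmin\le0$. The bound is defined only if $\tmin+\tmax\ne0$, and its right side is then
\[
    R=\frac{\tmin}{M(\tmin+\tmax)}\Big(f(O)+\tmax|O\cap\L|\Big).
\]
\begin{itemize}
    \item If $\tmin+\tmax>0$, then $R\le0$ and the bound is trivial.
    \item If $\tmax\le0$, the argument for \eqref{eq:rejected}, with $0$ in place of $\tmax$, gives $f(O)\le f(\L)$. The leading factor in $R$ lies in $(0,1]$, so $R\le f(O)$ and the bound holds.
    \item In the remaining case, $0<\tmax<-\tmin$, the bound is false in general. Take $M=1$, $f\equiv1$ and a stream of two points with thresholds $-3$ and $2$. Then $R\ge3>f(\L)$.
\end{itemize}
Adding a central agent with threshold $-1$ to the last example turns \eqref{eq:filt} into $1\ge3/2$, so the filtering bound also needs a sign condition. It does hold for all nonnegative thresholds for which it is defined, because a zero threshold makes its right side zero.

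\end{document}
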